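# Transfer learning without source smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification aided by source data whose regression function is, on each leaf of an unknown decision tree, an unknown transformation of the target regression function. Reeve, Cannings and Samworth (2021) found the minimax rate for Hölder exponents up to one. Further structure is hard to exploit, because the source regression function need not even be continuous. We prove that if the transformations are monotone and grow at rate at least $\phi$ near $1/2$, then smoothness of every order transfers in full. Up to logarithmic factors, $n_P$ source observations are worth $\phi^2n_P$ target observations, and the target sample pays for only one parameter per leaf. An adaptive procedure attains this rate without estimating either the source regression function or the transformations. If growth is assumed only relative to the single point $1/2$, as in the earlier work, then the source may yield no more than the Lipschitz rate. When the two marginal distributions agree but are otherwise arbitrary, this weaker assumption does suffice, and we determine the minimax rate for general convex, symmetric classes of target regression functions.

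## 1 Introduction

Labels from the population of interest are often scarce, while related labels are plentiful. Let $P$ and $Q$ be source and target distributions on $\mathbb R^d\times\{0,1\}$, with regression functions $\eta_P$ and $\eta_Q$. We observe samples of sizes $n_P$ and $n_Q$, and wish to classify a new observation from $Q$. Reeve, Cannings and Samworth (2021), henceforth RCS, proposed a model for this problem in which the two Bayes classifiers may differ. On each of the $L$ leaves of an unknown decision tree, $\eta_P$ is within $\Delta$ of $g_\ell\circ\eta_Q$, where the unknown *transfer function* $g_\ell:[0,1]\to[0,1]$ satisfies
$$
\frac{g_\ell(z)-g_\ell(1/2)}{z-1/2}\ge\phi\qquad\text{for all }z\ne1/2. \tag{1}
$$
Suppose that $Q$ has margin exponent $\alpha$, that $\eta_Q$ has Hölder exponent $\beta\le1$ and that $\phi$ is bounded away from one. RCS showed that, up to logarithmic factors, the minimax excess risk is then
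$$
\min\bigl\{\Psi_P(\phi^2n_P)+\Gamma,\ \Psi_Q(n_Q)\bigr\},\qquad\text{where}\quad\Gamma:=\Bigl(\frac L{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}}+\Bigl(\frac\Delta\phi\Bigr)^{1+\alpha}. \tag{2}
$$
Here $\Psi_P$ and $\Psi_Q$ are the rates for learning from undistorted labels under the two designs. Thus a source observation is worth $\phi^2$ undistorted observations, once the target sample has paid for $L$ parameters.

This paper asks whether (2) is a general law of transfer learning or a special feature of local averaging. There is good reason to suspect the latter. When $\beta\le1$, it is optimal to average nearby labels, and an average has the correct sign whenever its terms do, so only the numbers $g_\ell(1/2)$ matter. Methods that use more structure, such as local polynomials, rely on cancellation between terms, and an unknown transformation destroys this cancellation.

The difficulty already appears in the screening example of RCS. There, a source label equals one only if the individual is both at risk and tested, so $g(z)=z\,p(z)$, where $p(z)$ is the probability of being tested at risk level $z$. If referral is based on risk bands, then $p$ is an increasing step function, and $\eta_P$ is discontinuous however smooth $\eta_Q$ may be. One could try to learn $g$ from the target sample and undo it, but this would replace the parametric cost in (2) with a nonparametric one.

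We give three results.

* Theorem 1, our main result, establishes (2) for **every** $\beta>0$, provided that the transfer functions are non-decreasing and grow at rate at least $\phi$ on some neighbourhood of $1/2$. They may have a dense set of jumps. The rate is attained without knowledge of any parameter.
* Theorem 2 shows that the neighbourhood cannot be dispensed with. Under (1) alone, even with non-decreasing transfer functions, the minimax rate can have the source term of $\beta=1$, although the target term continues to improve with $\beta$. This distinction does not arise when $\beta\le1$.
* Theorem 3 treats the distribution-free setting, where $P$ and $Q$ share an arbitrary marginal. Here (1) is enough, and (2) holds for general convex, symmetric classes of regression functions, with rates determined by the fat-shattering dimension.

Earlier work on posterior drift has generally either taken $\beta\le1$ or assumed that the source problem is itself tractable. Cai and Wei (2021) take $\beta\le1$ and require the Bayes classifiers to agree. Maity et al. (2024), Fan, Gao and Klusowski (2025) and Wang and Ning (2025) correct an estimated source regression function or decision rule, while Chen and Feng (2026) analyse reweighting. Closest to our model is the regression framework of Halconruy, Bobbia and Lejamtel (2026), who allow cell-wise transformations and higher-order smoothness, but assume that the source regression function is Hölder. Covariate shift, where $\eta_P=\eta_Q$, is studied by Kpotufe and Martinet (2021), Zhou and Yang (2025) and Zamolodtchikov (2026). Outside transfer learning, Horowitz and Mammen (2007) obtain optimal rates with a smooth unknown link, and Saidi and Kuchibhotla (2026) estimate local index directions under a link of bounded variation. We know of no previous result that recovers the full higher-order rate from a discontinuous source at a near-parametric cost in target labels.

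Our arguments use several existing ideas. Selecting among source-trained classifiers with target data is the strategy of RCS. Estimation by testing goes back to Le Cam and to Birgé (1983), and comparing pairs of responses under a monotone link goes back to Han (1987). Lemma 8 is the counting argument of Alon et al. (1997). The proof of Theorem 3 uses the weight update of Gaillard, Stoltz and van Erven (2014), with sleeping experts as in Tosh and Hsu (2022) and a transductive construction in the spirit of Kakade and Kalai (2005). The lower bound in Theorem 1 adapts constructions of Audibert and Tsybakov (2007) and RCS. The main new ingredient is a geometric argument (Lemmas 5–7), which shows that distant regions of the source sample can calibrate one another.

Section 2 states our assumptions and main results. Section 3 describes the procedure behind Theorem 1 and gives a pointwise guarantee for it, and Section 4 concludes. Upper and lower bounds are proved in Sections 5 and 6 respectively.

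We write $[n]:=\{1,\dots,n\}$ and $B_s(x):=x+[-s,s]^d$, and let $\mathcal L_d$ denote Lebesgue measure. Distances on $\mathbb R^d$ are in the supremum norm. The constants $c,C>0$ may change from line to line, and never depend on $n_P,n_Q,L,\phi$ or $\Delta$.

## 2 Statistical setting and main results

Let $\mathcal D_P$ and $\mathcal D_Q$ be independent random samples from $P$ and $Q$, of sizes $n_P\ge2$ and $n_Q\ge6$, and let $\bar n:=n_P+n_Q$. Write $\mu_P,\mu_Q$ for the marginal distributions of the covariates, and put $\eta:=\eta_Q-1/2$. The Bayes classifier is $f^*:=\mathbf 1_{\{\eta\ge0\}}$. The excess risk of a classifier $f$, and the minimax risk over a set $\mathcal P$ of pairs $(P,Q)$, are
$$
\mathcal E(f):=\int_{\{f\ne f^*\}}2|\eta|\,d\mu_Q,\qquad\mathfrak M(\mathcal P):=\inf_{\hat f}\sup_{(P,Q)\in\mathcal P}\mathbb E\,\mathcal E(\hat f),
$$
where $\hat f$ may depend on both samples. Let $\mathbb T_L$ be the set of partitions of $\mathbb R^d$ obtained by $L-1$ successive axis-parallel splits, each of one current leaf.

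**Assumption 1 (Transfer).** There exist $\{\mathcal X_1,\dots,\mathcal X_L\}\in\mathbb T_L$, $\Delta\in[0,1)$, $\phi\in(0,1]$ and functions $g_1,\dots,g_L$ satisfying (1), such that $|\eta_P-g_\ell\circ\eta_Q|\le\Delta$ on $\mathcal X_\ell$.

This is the transfer assumption of RCS. We also consider the following strengthening, for $\rho\in[0,1/2]$.

**Assumption 1($\rho$).** Assumption 1 holds with non-decreasing functions $g_\ell$ that satisfy
$$
g_\ell(z)-g_\ell(z')\ge\phi(z-z')\qquad\text{whenever }1/2-\rho\le z'\le z\le1/2+\rho. \tag{3}
$$

In the screening example, this holds with $\phi=p(1/2-\rho)$ whenever $p$ is positive and non-decreasing. When $\rho=0$, condition (3) is vacuous.

Polynomials must be fitted on sets with some volume, so we measure the size of a density as follows. Given $\kappa\in(0,1)$ and a density $\pi_P$ of $\mu_P$, let
$$
\omega_P(x):=\max\Bigl\{\xi\in[0,1]:\ \mathcal L_d\bigl(B_s(x)\cap\{\pi_P\ge\xi\}\bigr)\ge\kappa\,\mathcal L_d\bigl(B_s(x)\bigr)\text{ for all }s\in(0,1]\Bigr\},
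$$
and define $\omega_Q$ similarly.

**Assumption 2 (Marginals).** Both marginals have densities, and there exist $\gamma_P,\gamma_Q\in(0,\infty]$ and $C_{\rm T}\ge1$ such that, for all $\xi\in(0,1/C_{\rm T})$,
$$
\mu_Q(\omega_P<\xi)\le(C_{\rm T}\xi)^{\gamma_P}\qquad\text{and}\qquad\mu_Q(\omega_Q<\xi)\le(C_{\rm T}\xi)^{\gamma_Q}.
$$

This strengthens the full-dimensional case of the marginal assumption of RCS. For densities with regular super-level sets, such as Gaussian densities, both reduce to ordinary tail conditions. The case $\gamma_P=\gamma_Q=\infty$ covers densities that are bounded away from zero on a common regular support, as in Audibert and Tsybakov (2007).

**Assumption 3 (Margin).** There exist $\alpha>0$ and $C_{\rm M}\ge1$ such that $\mu_Q(|\eta|<\zeta)\le C_{\rm M}\zeta^\alpha$ for all $\zeta>0$.

**Assumption 4 (Smoothness).** There exist $\beta>0$ and $C_{\rm S}\ge1$ such that, with $k:=\lceil\beta\rceil-1$, the partial derivatives of $\eta$ of order at most $k$ are bounded by $C_{\rm S}$, and those of order $k$ are $(\beta-k)$-Hölder with constant $C_{\rm S}$.

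Let $\theta:=(d,\rho,\kappa,\gamma_P,\gamma_Q,C_{\rm T},\alpha,C_{\rm M},\beta,C_{\rm S})$. We write $\mathcal P$ for the set of pairs satisfying Assumptions 1–4, and $\mathcal P^\rho$ for the subset satisfying Assumption 1($\rho$). Define
$$
\Psi_{\beta,\gamma}(m):=m^{-\frac{1+\alpha}{2+d/\beta+\alpha/\gamma}}.
$$
For our lower bounds, the constants must leave room for the constructions, so we will ask that
$$
\phi\le1/2,\qquad\kappa\le64^{-d},\qquad C_{\rm T}\ge2\cdot17^d,\qquad C_{\rm M}\ge C^0_{\rm M}, \tag{4}
$$
where $C_{\rm M}^0$ depends only on $(d,\alpha,\beta)$. Recall $\Gamma$ from (2).

**Theorem 1.** *Suppose that $\rho>0$, $\alpha\beta\le d$ and $\gamma_P\wedge\gamma_Q>\beta/(2\beta+d)$, and let*
$$
\mathcal R_1:=\min\bigl\{\Psi_{\beta,\gamma_P}(\phi^2n_P)+\Gamma,\ \Psi_{\beta,\gamma_Q}(n_Q)\bigr\}.
$$
*There is a classifier $\hat f$, whose only inputs are $\mathcal D_P$ and $\mathcal D_Q$, such that*
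$$
\sup_{(P,Q)\in\mathcal P^\rho}\mathbb E\,\mathcal E(\hat f)\le C_\theta\,\mathcal R_1\log^4\bar n.
$$
*If in addition (4) holds and $1/\gamma_Q\le1+1/\gamma_P$, then $\mathfrak M(\mathcal P^\rho)\ge c_\theta\mathcal R_1$.*

The restrictions on the exponents are those of RCS, with the condition $\beta\le1$ removed. The constants depend only on $\theta$, so the dependence on $L$, $\phi$ and $\Delta$ is also optimal. Our second result shows what happens when $\rho=0$.

**Theorem 2.** *Suppose that $d\ge2$, $\beta>1$, $1\le\alpha\beta\le d$, $\gamma_P=\gamma_Q=\infty$ and that (4) holds. Let*
$$
\mathcal R_2:=\min\bigl\{\Psi_{1,\infty}(\phi^2n_P)+\Gamma,\ \Psi_{\beta,\infty}(n_Q)\bigr\}.
$$
*Then $c_\theta\mathcal R_2\le\mathfrak M(\mathcal P^0)\le\mathfrak M(\mathcal P)\le C_\theta\mathcal R_2\log^4\bar n$.*

To compare the two theorems, take $d=10$, $\beta=5$, $\alpha=1$, $\Delta=0$ and $\gamma_P=\gamma_Q=\infty$, with $L$ and $\phi$ fixed. The target sample alone gives the rate $n_Q^{-1/2}$, and unlimited source data improve this to $n_Q^{-2/3}$. When $\rho>0$, the source begins to help at $n_P\asymp n_Q$, and its full benefit is reached at $n_P\asymp n_Q^{4/3}$. Under (1) alone, the corresponding sample sizes are $n_Q^3$ and $n_Q^4$.

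We now drop Assumptions 2 and 4. Let $\mathcal G$ be a class of Borel functions from $\mathbb R^d$ to $[-1/2,1/2]$. For measurability, we assume that it has a countable subclass that is dense for pointwise convergence. Let $\mathcal P_{\mathcal G}$ consist of the pairs that satisfy Assumptions 1 and 3, with $\mu_P=\mu_Q$ and $\eta\in\mathcal G$.

The *fat-shattering dimension* $V(t)$ is the supremum of those $m$ for which there exist $x_1,\dots,x_m\in\mathbb R^d$ and $v_1,\dots,v_m\in\mathbb R$ such that, for every $\sigma\in\{-1,1\}^m$, some $u\in\mathcal G$ satisfies $\sigma_j\{u(x_j)-v_j\}\ge t$ for all $j$. For $m>0$, put
$$
\epsilon_m:=\sup\bigl\{t\in(0,1]:mt^{2+\alpha}\le1+V(t)\bigr\},\qquad\Psi_{\mathcal G}(m):=\epsilon_m^{1+\alpha}.
$$
We call $x_0$ a *free point* if $\mathcal G$ is closed under changing the value at $x_0$ within $[-1/2,1/2]$. Such a point exists, for instance, if membership of $\mathcal G$ depends only on the restriction to $[0,1]^d$.

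**Theorem 3.** *Let $\mathcal R_3:=\min\{\Psi_{\mathcal G}(\phi^2n_P)+\Gamma,\ \Psi_{\mathcal G}(n_Q)\}$. Then*
$$
\mathfrak M(\mathcal P_{\mathcal G})\le C\,\mathcal R_3\log^2(d\bar n).
$$
*Suppose further that $\mathcal G$ is convex, satisfies $\mathcal G=-\mathcal G$, contains the constant $1/2$ and has a free point, and that $\phi\le1/2$ and $C_{\rm M}\ge2^\alpha$. Then $\mathfrak M(\mathcal P_{\mathcal G})\ge c\,\mathcal R_3$. Both constants depend only on $(\alpha,C_{\rm M})$.*

Theorem 3 applies, for example, to Sobolev balls, additive models and balls in reproducing kernel Hilbert spaces, and its upper bound also applies to neural networks. It requires neither monotonicity of the transfer functions nor any regularity of $\eta_P$.

## 3 Methodology and upper bound

We use the source sample to build a list of $\exp\{O(L\log^4n_P)\}$ classifiers, one of which is accurate, and then let the target sample choose from it.

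The idea is as follows. Divide the feature space into small cells, and suppose that in each of $D$ cells we are undecided between two polynomial approximations to $\eta$ that disagree near the decision boundary. At most of the design points in such a cell, the two polynomials lie on opposite sides of some level. Now take two observations from different cells that share both a leaf and a level. The difference between their labels indicates which of them has the larger value of $\eta$, whatever the transfer function may be.

Because polynomials spread out their values, most observations can be paired in this way once $D$ is of order $L\log n_P$. The source can therefore rule out one of the $2^D$ possible combinations. Doing so for every choice of $D$ cells and $D$ pairs of polynomials leaves few essentially different candidates.

For the formal description, denote the source sample by $(X_i,Y_i)_{i\in[n]}$. Fix integers $k\ge0$, $K\ge8$ and $L\ge1$. Fix also a partition of $[n]$ induced by a member of $\mathbb T_L$, and call its blocks *leaves*. A *scale* is a triple $(r,t,N)$, where $r,t\in[1/n,1]$ are integer powers of two, $t\le K^{-2}$ and $N\in[n]$. Put
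$$
H:=Kt,\qquad D:=\bigl\lceil32KL\{1+2\log(1+n)\}\bigr\rceil,\qquad J:=1+\lfloor\log_2n\rfloor.
$$
At each scale we carry out four steps. All choices in them are made by fixed rules, and the labels enter only through the statistic $T$ in Step 3.

*Step 1: local polynomials.* The *cells* are the half-open cubes of the grid with side $r$. For a cell $U$, let $U^+$ be the closed concentric cube of side $3r$. Polynomials attached to $U$ are written in the affine coordinates for which $U=[0,1)^d$ and $U^+=[-1,2]^d$. Let $\|\cdot\|$ and $\mathrm{osc}(\cdot)$ denote the supremum norm and the oscillation on $[-1,2]^d$, and let $\mathcal N$ be a maximal $(t/2)$-separated subset of
$$
\mathcal B:=\{q:\deg q\le k,\ \|q\|\le1,\ \mathrm{osc}(q)\le1/K\}.
$$
A volume argument gives $|\mathcal N|\le(5n)^{\binom{d+k}{d}}$. With $\tau(u):=(u\vee0)\wedge3H$, we say that $q,q'\in\mathcal N$ *conflict* if $\|\tau\circ q-\tau\circ q'\|>H$.

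*Step 2: active cells.* A cell $U$ is *active* if the following holds for every conflicting pair $\{q,q'\}$. There exist a set $S\subseteq\{i:X_i\in U\}$ with $|S|\ge N/2$, and integers $(b_i)_{i\in S}$, such that
$$
|b_i|\le\frac5{Kt},\qquad(q\wedge q')(X_i)\le(b_i-3)t,\qquad(q\vee q')(X_i)\ge(b_i+3)t \tag{5}
$$
for all $i\in S$, and
$$
\bigl|\{i\in S:b_i=b\}\bigr|\le\frac{8KN}{1+|b|}\qquad\text{for all }b\in\mathbb Z. \tag{6}
$$
We fix one such choice for each active cell and each conflicting pair.

*Step 3: elimination.* A *$D$-hypercube* consists of $D$ distinct active cells, with a conflicting pair for each. A *vertex* $\sigma$ selects one polynomial from each pair, and $-\sigma$ selects the others. An index $i$ in one of the $D$ corresponding sets $S$ is *high* under $\sigma$ if the selected polynomial is at least $(b_i+3)t$ at $X_i$, and *low* otherwise.

By Lemma 7 below, every $D$-hypercube has a vertex $\sigma$ and at least $DN/16$ disjoint pairs $(i,i')$ such that
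$$
i\text{ and }i'\text{ lie in the same leaf},\qquad b_i=b_{i'},\qquad i\text{ is high and }i'\text{ is low under }\sigma. \tag{7}
$$
Let $T$ be the sum of $Y_i-Y_{i'}$ over these pairs. We eliminate $-\sigma$ if $T>0$, and eliminate $\sigma$ otherwise.

*Step 4: representatives.* An *assignment* $\mathbf q$ specifies some $q_U\in\mathcal N$ for each active cell $U$. It *survives* if it extends no eliminated vertex. Two assignments conflict if they do so in at least one cell. Choose a maximal set $\mathcal W$ of pairwise conflicting survivors, and for each $\mathbf q\in\mathcal W$ form the set
$$
A_{\mathbf q}:=\bigcup_{U\text{ active}}\{x\in U^+:q_U(x)\ge3H/2\}.
$$

Now take the indicator functions of all unions of at most $J$ such sets, which may come from different scales. Let $\hat{\mathcal F}_{k,K,L}$ be the collection of classifiers obtained in this way as the partition of $[n]$ varies.

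**Theorem 4.** *(i) For every sample, $\log|\hat{\mathcal F}_{k,K,L}|\le CL\log^4n$, where $C$ depends only on $(d,k,K)$.*

*(ii) Suppose that Assumptions 1($\rho$) and 4 hold with $\rho>0$, and that $\mu_P$ has a density. Let $k=\lceil\beta\rceil-1$. There exist $K$ and $C_*$, depending only on $(d,\rho,\kappa,\beta,C_{\rm S})$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, some $f\in\hat{\mathcal F}_{k,K,L}$ agrees with $f^*$ at every $x$ for which*
$$
|\eta(x)|\ge C_*\biggl\{\Bigl(\frac{\log(n/\delta)}{\phi^2n\,\omega_P(x)}\Bigr)^{\frac\beta{2\beta+d}}+\frac\Delta\phi\biggr\}. \tag{8}
$$

The first term in (8) is the usual uniform error of local polynomial regression with $\phi^2n$ undistorted labels.

To define the classifier $\hat f$ of Theorem 1, split $\mathcal D_Q$ into three nearly equal parts $\mathcal D_Q^0,\mathcal D_Q^1,\mathcal D_Q^2$. For every $k\le n_Q$, $K\le n_Q+8$ and $L\le n_Q$, construct one list from $\mathcal D_P$ and another from $\mathcal D_Q^0$. Within each list, choose an empirical risk minimiser over $\mathcal D_Q^1$. Finally, among these at most $2(n_Q+1)^3$ classifiers, let $\hat f$ minimise the empirical risk over $\mathcal D_Q^2$.

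The proof of Theorem 4 uses the tree structure only to count partitions, and never uses the shapes of the leaves. It therefore also applies to a mixture of $L$ sources, each with its own transfer function, when the origin of each observation is recorded. In that case $\omega_P$ refers to the pooled design, and the individual designs may be arbitrarily irregular.

## 4 Conclusion

The value of source data in this model is governed by the structure of the target regression function, even when the source regression function shares none of that structure. For distribution-free rates with a common marginal, the sign information in (1) is enough. For the faster rates that regular designs allow, it is not, but the order information in (3) restores them at essentially no further cost in target labels.

Our results have some limitations. The procedure in Section 3 is an exhaustive search, and we do not know whether its rate can be attained in polynomial time. We have not optimised the logarithmic factors. Unlike the theorem of RCS for $\beta\le1$, Theorem 1 does not cover marginals of lower intrinsic dimension, nor the improvement that is possible as $\phi$ approaches one.

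## 5 Proofs of Theorem 4 and the upper bounds in Theorems 1–3

### 5.1 Polynomials and the source design

Let $\kappa_0:=(2/3)^d\kappa$, and fix a scale $(r,t,N)$.

**Lemma 5.** *There exists $K_0=K_0(d,k,\kappa)$ such that the following holds when $K\ge K_0$. For every conflicting pair $\{q,q'\}$, there exist a Borel set $A\subseteq[0,1)^d$ with $\mathcal L_d(A)\ge1-\kappa_0/4$ and a Borel function $b:A\to\mathbb Z$ such that*

*(a) the inequalities (5) hold with $(x,b(x))$ in place of $(X_i,b_i)$, for every $x\in A$;*

*(b) $\mathcal L_d\{x\in A:b(x)=j\}\le\kappa_0K/(1+|j|)$ for every integer $j$ with $1+|j|>8K$.*

*Proof.* There exists $c\in(0,1]$, depending only on $(d,k,\kappa)$, such that every polynomial $u$ of degree at most $k$ satisfies
$$
\mathcal L_d\bigl\{x\in[0,1)^d:|u(x)|<c\|u\|\bigr\}\le\kappa_0/8. \tag{9}
$$
Indeed, otherwise compactness of the unit sphere would give a non-zero polynomial that vanishes on a set of positive measure.

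After exchanging $q$ and $q'$ if necessary, there exists $x_0\in[-1,2]^d$ with $\tau(q(x_0))-\tau(q'(x_0))>H$. Let $v\in[0,3H]$ be the midpoint of these two truncated values. Then $q(x_0)\ge v+H/2$ and $q'(x_0)\le v-H/2$. Let $\bar q$ be the convex combination of $q$ and $q'$ with $\bar q(x_0)=v$, and set $b(x):=\lfloor\bar q(x)/t\rfloor$.

Both $q-\bar q$ and $\bar q-q'$ are positive multiples of $q-q'$, and both have norm at least $H/2$. Hence, on
$$
A_1:=\{x\in[0,1)^d:|q(x)-q'(x)|\ge c\|q-q'\|\},
$$
the value of $\bar q$ lies between those of $q$ and $q'$, at distance at least $cKt/2$ from each. If $K\ge8/c$, then this distance is at least $4t$, which gives the last two inequalities in (5). Moreover, $a:=\|\bar q\|\le3Kt+1/K\le4/K$, so $|b(x)|\le a/t+1\le5/(Kt)$. Thus (a) holds on $A_1$.

If $a\le6H$, then $1+|b(x)|\le8K$ for all $x$, so (b) holds with $A=A_1$. If $a>6H$, then $\mathrm{osc}(\bar q)\ge a-3H\ge a/2$, so some partial derivative satisfies $\|\partial_l\bar q\|\ge a/(6d)$. In this case, let
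$$
A:=A_1\cap\{|\partial_l\bar q|\ge ca/(6d)\}.
$$
In either case, (9) gives $\mathcal L_d(A)\ge1-\kappa_0/4$.

It remains to prove (b) when $a>6H$. On each line parallel to the $l$th axis, $\bar q$ is piecewise monotone with at most $k$ pieces. Such a line therefore meets $\{x\in A:b(x)=j\}$ in a set of length at most $6dkt/(ca)$. If the value $j$ is attained, then $1+|j|\le2a/t$. By Fubini's theorem,
$$
\mathcal L_d\{x\in A:b(x)=j\}\le\frac{12dk}{c(1+|j|)}.
$$
We may therefore take $K_0:=\max\{8/c,\,12dk/(c\kappa_0)\}$. ∎

**Lemma 6.** *Let $K\ge K_0$ and $\xi:=2N/(\kappa_0nr^d)$. Call a cell $U$* rich *if $\mathcal L_d(U\cap\{\pi_P\ge\xi\})\ge\kappa_0r^d$. With probability at least $1-4n|\mathcal N|^2t^{-1}e^{-Nt}$, every rich cell is active.*

*Proof.* A rich cell has $\mu_P$-measure at least $2N/n$, so there are at most $n$ of them. Fix one, and let $E:=U\cap\{\pi_P\ge\xi\}$. Independently mark each $X_i\in E$ with probability $\xi/\pi_P(X_i)$. The number of marked points is binomial with mean at least $2N$, so it is less than $N$ with probability at most $e^{-N/4}$. Given that it is at least $N$, the first $N$ marked points are independent and uniform on $E$.

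Fix a conflicting pair, and take $A$ and $b(\cdot)$ from Lemma 5. Let $S$ index those of the $N$ points that lie in $A$, and let $b_i:=b(X_i)$. Then (5) holds. Each point lies in $A$ with probability at least $3/4$, so $\mathbb P(|S|<N/2)\le e^{-N/8}$ by Hoeffding's inequality.

Inequality (6) is automatic if $1+|b|\le8K$ or $|b|>5/(Kt)$. For each of the at most $2/t$ remaining values of $b$, its left-hand side is binomial with mean at most $m:=KN/(1+|b|)$. It exceeds $8m$ with probability at most $(e/8)^{8m}\le e^{-8m}\le e^{-Nt}$. Since $t\le1/64$, a union bound completes the proof. ∎

### 5.2 Hypercubes

**Lemma 7.** *Every $D$-hypercube has a vertex $\sigma$ and at least $DN/16$ disjoint pairs satisfying (7).*

*Proof.* The $D$ sets $S$ are disjoint, and together contain at least $DN/2$ indices. Group these indices by their leaf and their value of $b_i$. Within each group, repeatedly remove a pair of indices from different cells, for as long as this is possible. The indices left in a group all come from one cell. Since $|b_i|\le n$, it follows from (6) that the total number left is at most
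$$
L\sum_{|b|\le n}\frac{8KN}{1+|b|}\le8KLN\{1+2\log(1+n)\}\le\frac{DN}4.
$$
We have therefore formed at least $DN/8$ pairs. Under a uniformly random vertex, the two members of a pair are high independently, each with probability $1/2$. Hence, for some vertex, at least half of the pairs have exactly one high member. ∎

The next lemma is due in essence to Alon et al. (1997). Let $I$ and $\mathcal N$ be any finite sets, with a symmetric, irreflexive relation of conflict on $\mathcal N$. Define hypercubes and conflicts between members of $\mathcal N^I$ as in Section 3, with $I$ in place of the set of active cells. A family $\mathcal W\subseteq\mathcal N^I$ *shatters* a hypercube if every vertex is the restriction of a member of $\mathcal W$.

**Lemma 8.** *Let $Z\ge|I||\mathcal N|^2$ be a positive integer. If the members of $\mathcal W\subseteq\mathcal N^I$ conflict pairwise and $\mathcal W$ shatters no $D$-hypercube, then $|\mathcal W|<(2Z)^{\lceil D\log_2(2Z)\rceil}$.*

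*Proof.* We show by induction that a pairwise conflicting family with at least $(2Z)^j$ members shatters at least $2^j$ hypercubes, counting the empty one. This is clear for $j=0$.

For $j\ge1$, form $Z(2Z)^{j-1}$ disjoint pairs of members. At least $(2Z)^{j-1}$ of these pairs conflict at the same $U\in I$ through the same $\{q,q'\}$. The two subfamilies that take the values $q$ and $q'$ at $U$ therefore each shatter at least $2^{j-1}$ hypercubes, none of which involves $U$. The whole family shatters all of these. When both subfamilies shatter a hypercube, the whole family also shatters its extension by $(U,\{q,q'\})$. This gives at least $2^j$ hypercubes in total.

Finally, there are at most $(Z+1)^{D-1}<(2Z)^D$ hypercubes of dimension less than $D$, and the result follows. ∎

### 5.3 Proof of Theorem 4

(i) Every $D$-hypercube has an eliminated vertex, so $\mathcal W$ shatters none of them. By Lemma 8, $\log|\mathcal W|\le CD\log^2n\le CL\log^3n$. There are at most $J^2n$ scales, so each partition contributes at most $\exp(CL\log^4n)$ unions. A split of a tree either leaves the induced partition of $[n]$ unchanged, or has an effect that is determined by a coordinate and a data point. There are therefore at most $(dn+1)^L$ partitions, and (i) follows.

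(ii) Take an integer $K\ge\max(8,K_0,7/\rho)$, and use the partition of $[n]$ induced by the true tree. By Assumption 4, there exists $C_0\ge1$ such that the Taylor polynomial of $\eta$ of degree $k$ at the centre of a cell $U$ is within $C_0r^\beta$ of $\eta$ on $U^+$. Given a power of two $t\le1$, let $r$ be the largest power of two with $C_0r^\beta\le t/2$.

The Taylor polynomial has norm at most one and oscillation at most $Cr^{\beta\wedge1}+t$. It therefore belongs to $\mathcal B$ whenever $t\le t_0$, for a suitable constant $t_0\le K^{-2}$. For such $t$, we can fix non-random polynomials $p_U\in\mathcal N$ with
$$
|\eta-p_U|\le t\quad\text{on }U^+. \tag{10}
$$
For a large constant $C_1$, let
$$
N:=\Bigl\lceil\frac{C_1\log(n/\delta)}{\phi^2t^2}\Bigr\rceil,\qquad\xi(t):=\frac{2N}{\kappa_0nr^d}\le\frac{C\log(n/\delta)}{\phi^2n\,t^{2+d/\beta}}. \tag{11}
$$
Let $\mathcal T$ be the set of powers of two $t$ with $\Delta/\phi\le t\le t_0$ and $\xi(t)\le1$. The last condition forces $N\le n$ and $r,t\ge1/n$. Thus each $t\in\mathcal T$ determines a scale, and $|\mathcal T|\le J\le n$.

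*The true assignment survives.* Fix $t\in\mathcal T$ and condition on $X_1,\dots,X_n$. This fixes the active cells, the hypercubes and their pairs. Let $\mathbf p$ be the restriction of $(p_U)$ to the active cells.

Suppose that $\mathbf p$ extends the vertex $\sigma$ of Step 3 for some hypercube, and let $(i,i')$ be a pair from (7), with common value $b$. By (5) and (10),
$$
\eta(X_i)\ge(b+2)t,\qquad\eta(X_{i'})\le(b-2)t,\qquad(|b|+2)t\le7/K\le\rho.
$$
The two points lie in the same leaf $\mathcal X_\ell$, so monotonicity and (3) give
$$
\eta_P(X_i)-\eta_P(X_{i'})\ge g_\ell\bigl(\tfrac12+(b+2)t\bigr)-g_\ell\bigl(\tfrac12+(b-2)t\bigr)-2\Delta\ge4\phi t-2\Delta\ge2\phi t.
$$
There are at least $DN/16$ pairs, and they are disjoint. By Hoeffding's inequality, $\sigma$ is eliminated with probability at most $\exp(-DN\phi^2t^2/4)$. If $\mathbf p$ extends $-\sigma$, then the same argument applies with $i$ and $i'$ exchanged. If it extends neither vertex, then this hypercube cannot eliminate it.

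There are at most $(n|\mathcal N|^2)^D$ hypercubes of dimension $D$, so $\mathbf p$ fails to survive with probability at most
$$
\bigl(n|\mathcal N|^2e^{-N\phi^2t^2/4}\bigr)^D.
$$
We combine this with Lemma 6, and recall that $|\mathcal N|$ is polynomial in $n$. If $C_1$ is large enough, then with probability at least $1-\delta$, for all $t\in\mathcal T$, the assignment $\mathbf p$ survives and every rich cell is active. We now work on this event.

*The list contains an accurate classifier.* Fix $t\in\mathcal T$. By maximality, some $\mathbf q\in\mathcal W$ does not conflict with $\mathbf p$. By (10), for every active $U$,
$$
|\tau\circ q_U-\tau\circ\eta|\le H+t\le5H/4\quad\text{on }U^+.
$$
It follows that $A_t:=A_{\mathbf q}$ is contained in $\{\eta>0\}$. It also follows that $A_t$ contains every $x$ with $\eta(x)\ge3H$ that lies in $U^+$ for some active $U$.

The cube $B_r(x)$ meets at most $3^d$ cells. If $\omega_P(x)\ge\xi(t)$, then one of these cells $U$ is rich, and $x\in U^+$. Hence
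$$
\{\eta\ge3Kt\}\cap\{\omega_P\ge\xi(t)\}\subseteq A_t\subseteq\{\eta>0\}.
$$
Let $f\in\hat{\mathcal F}_{k,K,L}$ be the indicator of $\bigcup_{t\in\mathcal T}A_t$. It agrees with $f^*$ on $\{\eta<0\}$. Now suppose that $\eta(x)>0$ satisfies (8). Let $c:=\min\{t_0,1/(3K)\}$, and let $t$ be the power of two in $(c\eta(x)/2,c\eta(x)]$. If $C_*$ is large enough, then $t\ge\Delta/\phi$ and, by (11), $\xi(t)\le\omega_P(x)\le1$. Thus $t\in\mathcal T$ and $x\in A_t$, so $f(x)=1$. ∎

### 5.4 Completion of the upper bounds in Theorems 1 and 2

We use the following result, which is Proposition 12 in the arXiv version of RCS, integrated over its confidence level.

**Lemma 9.** *Under Assumption 3, an empirical risk minimiser $\tilde f$ over a finite set $\mathcal F$, based on $m$ independent observations from $Q$, satisfies*
$$
\mathbb E\,\mathcal E(\tilde f)\le2\min_{f\in\mathcal F}\mathcal E(f)+C\Bigl(\frac{\log(2|\mathcal F|)}m\Bigr)^{\frac{1+\alpha}{2+\alpha}},
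$$
*where $C$ depends only on $(\alpha,C_{\rm M})$.*

*Proof of the upper bound in Theorem 1.* Apply Theorem 4 with $n=n_P$ and $\delta=n^{-(1+\alpha)}$, and let $f$ be the resulting classifier. Put
$$
s:=\frac\beta{2\beta+d},\qquad\nu:=\frac{\log(n/\delta)}{\phi^2n},\qquad u:=\nu^{1/(1/s+\alpha/\gamma_P)}+\frac{2C_*\Delta}\phi.
$$
By (8), a misclassified point with $|\eta(x)|\ge2^ju$, where $j\ge0$, satisfies
$$
\omega_P(x)<C\nu(2^ju)^{-1/s}\le Cu^{\alpha/\gamma_P}2^{-j/s}.
$$
When $\gamma_P<\infty$, Assumptions 2 and 3 and the condition $\gamma_P>s$ therefore give
$$
\mathcal E(f)\le2C_{\rm M}u^{1+\alpha}+C\sum_{j\ge0}2^ju\cdot u^\alpha2^{-j\gamma_P/s}\le Cu^{1+\alpha}.
$$
When $\gamma_P=\infty$, $\mu_Q$-almost every misclassified point has $|\eta|\le Cu$, and the same bound follows.

We may assume that the required $k$ and $K$ lie in the range searched by $\hat f$, since otherwise $n_Q$ is bounded by a constant and the claim is trivial. Two conditional applications of Lemma 9, together with Theorem 4(i), now yield
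$$
\mathbb E\,\mathcal E(\hat f)\le C\biggl\{\Psi_{\beta,\gamma_P}\Bigl(\frac{\phi^2n_P}{\log n_P}\Bigr)+\Bigl(\frac\Delta\phi\Bigr)^{1+\alpha}+\Bigl(\frac{L\log^4\bar n}{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}}\biggr\}
$$
when $L\le n_Q$, and this bound is trivial when $L>n_Q$.

The pair $(Q,Q)$ satisfies Assumption 1($\rho$) with $L=\phi=1$ and $\Delta=0$. The same argument, applied to the lists built from $\mathcal D_Q^0$, gives
$$
\mathbb E\,\mathcal E(\hat f)\le C\biggl\{\Psi_{\beta,\gamma_Q}\Bigl(\frac{n_Q}{\log n_Q}\Bigr)+\Bigl(\frac{\log^4n_Q}{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}}\biggr\}. \tag{12}
$$
Since $\alpha\le d/\beta$, the exponent $(1+\alpha)/(2+d/\beta+\alpha/\gamma)$ is at most $(1+\alpha)/(2+\alpha)<1$ for every $\gamma$. The result follows. ∎

For the remaining upper bounds, write $n=n_P$. Let $\mathcal H$ be the set of functions $h:\mathbb R^d\to\{0,1/n,\dots,1\}$ that are constant on the leaves of some member of $\mathbb T_L$. As in RCS, we construct classifiers $\hat f_h$ that depend on $h$ only through $h(X_1),\dots,h(X_n)$. There are at most $\{(dn+1)(n+1)\}^L$ of these. By Lemma 9, an empirical risk minimiser among them over $\mathcal D_Q$ has expected excess risk at most
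$$
2\,\mathbb E\,\mathcal E(\hat f_{h^*})+C\Bigl(\frac{L\log(dn)}{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}}, \tag{13}
$$
where $h^*\in\mathcal H$ is within $1/n$ of $g_\ell(1/2)$ on each $\mathcal X_\ell$. By Assumption 1,
$$
\mathrm{sgn}(\eta)\,(\eta_P-h^*)\ge\phi|\eta|-\Delta-1/n. \tag{14}
$$

*Proof of the upper bound in Theorem 2.* Inequality (12) uses no transfer assumption, and gives the second term of $\mathcal R_2$. The first term is the Lipschitz bound of RCS, for which we include a short argument in the case $\gamma_P=\infty$.

Let $t:=C_2[\{\log n/(\phi^2n)\}^{1/(2+d)}+\Delta/\phi]$ for a large constant $C_2$. We may assume that $t\le1$, and then $\Delta+1/n\le\phi t$. For $x$ in a cell $U$ of side $t$, let $\hat f_h(x)=1$ if and only if $\sum_{i:X_i\in U^+}\{Y_i-h(X_i)\}\ge0$.

For $\mu_Q$-almost every $x$, we have $\mu_P(U^+)\ge ct^d$. If also $|\eta(x)|\ge(2+2dC_{\rm S})t$, then (14) shows that $\mathrm{sgn}(\eta(x))(\eta_P-h^*)\ge\phi t$ throughout $U^+$. Apply Hoeffding's inequality given the covariates, and average over the binomial number of points in $U^+$. We find that $\hat f_{h^*}$ misclassifies $x$ with probability at most $\exp(-cn\phi^2t^{2+d})\le t^{1+\alpha}$. Hence $\mathbb E\,\mathcal E(\hat f_{h^*})\le Ct^{1+\alpha}$, and (13) completes the proof. ∎

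### 5.5 Proof of the upper bound in Theorem 3

Let $t:=4(\epsilon_{\phi^2n}+\Delta/\phi)$. We may assume that $t\le1$. Then $\phi^2n>1$ and $\epsilon_{\phi^2n}\ge(\phi^2n)^{-1/(2+\alpha)}\ge1/(\phi n)$, so
$$
\Delta+1/n\le\phi t/4\qquad\text{and}\qquad1+V(t)\le\phi^2nt^{2+\alpha}. \tag{15}
$$

*A cover.* Evaluate the countable dense subclass of $\mathcal G$ at $X_1,\dots,X_n$, and round the values to the nearest multiples of $t$. Say that two multiples conflict if they differ by at least $3t$, and choose a maximal pairwise conflicting set $\mathcal W$ of rounded vectors by a fixed rule. If $\mathcal W$ shatters a hypercube of dimension $m$, then $V(t)\ge m$. Lemma 8 therefore gives $\log|\mathcal W|\le C\{1+V(t)\}\log^2n$. By maximality, some $v^*\in\mathcal W$, depending only on $\eta$ and the covariates, satisfies $|v_i^*-\eta(X_i)|\le3t$ for all $i$.

*Sequential predictions.* An *expert* is a pair $e=(v,u)$ with $v\in\mathcal W$ and $u\in\{t,2t,4t,\dots\}\cap(0,1]$. It has votes $o_{e,i}:=\mathrm{sgn}(v_i)\mathbf 1_{\{|v_i|\ge4u\}}$, learning rate $\lambda_e:=\phi u/8$ and initial weight $W_{e,1}:=1$. Given $h\in\mathcal H$, define recursively, for $i\in[n]$,
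$$
a_i:=\frac{\sum_eW_{e,i}\lambda_eo_{e,i}}{\sum_eW_{e,i}\lambda_e|o_{e,i}|},\qquad W_{e,i+1}:=W_{e,i}\Bigl[1+\lambda_e\{Y_i-h(X_i)\}\bigl(o_{e,i}-|o_{e,i}|a_i\bigr)\Bigr],
$$
with $0/0:=0$. The weights remain positive, and by the choice of $a_i$ their sum does not change. Hence, for every expert,
$$
\log W_{e,n+1}\le\Lambda:=C\{1+V(t)\}\log^2n. \tag{16}
$$

Take $h=h^*$ and $e=(v^*,u)$, and let $m_i:=|o_{e,i}|-o_{e,i}a_i\in[0,2]$. The $i$th update multiplies the weight of $e$ by $1+y_i$, where
$$
y_i:=\lambda_e\{Y_i-h^*(X_i)\}\,o_{e,i}\,m_i.
$$
If $o_{e,i}\ne0$, then $o_{e,i}\eta(X_i)\ge u$. Given all the covariates and $Y_1,\dots,Y_{i-1}$, it follows from (14) and (15) that $y_i$ has mean at least $\lambda_em_i\phi u/2$. Moreover, $|y_i|\le1/4$ and $y_i^2\le2\lambda_e^2m_i$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, taking expectations in (16) gives
$$
\sum_{i=1}^n\mathbb E\,m_i\le\frac{32\Lambda}{\phi^2u^2}. \tag{17}
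$$

*The classifier.* Let $a_i(x)$ be the value of $a_i$ when the whole construction, including the cover, is repeated with $X_i$ replaced by $x$. It involves neither $Y_i$ nor $h(x)$. Define $\hat f_h(x):=\mathbf 1_{\{\sum_ia_i(x)\ge0\}}$. If $\hat f_h$ misclassifies $x$, then
$$
\frac1n\sum_{i=1}^n\{1-\mathrm{sgn}(\eta(x))\,a_i(x)\}\ge1,
$$
and every summand is non-negative for all $x$.

Let $X\sim\mu_Q=\mu_P$ be independent of the data. Then $(X,a_i(X))$ has the same distribution as $(X_i,a_i)$. Also, $o_{e,i}=\mathrm{sgn}(\eta(X_i))$ whenever $|\eta(X_i)|\ge7u$. By (17),
$$
\mathbb E\,\mu_Q\bigl(\hat f_{h^*}\ne f^*,\ |\eta|\ge7u\bigr)\le\frac{32\Lambda}{\phi^2nu^2}.
$$
Summing over the ranges $7u\le|\eta|<14u$, and using Assumption 3 and (15), we obtain
$$
\mathbb E\,\mathcal E(\hat f_{h^*})\le Ct^{1+\alpha}+\frac{C\Lambda}{\phi^2nt}\le Ct^{1+\alpha}\log^2n.
$$
Together with (13), this gives the first term of $\mathcal R_3$. For the second, apply the same construction to $\mathcal D_Q$, with $h=1/2$, $\phi=1$ and $\Delta=0$. ∎

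## 6 Proofs of the lower bounds in Theorems 1–3

### 6.1 Assouad's lemma and the choice of source regression functions

**Lemma 10.** *Let $(P_\sigma,Q_\sigma)$, for $\sigma\in\{-1,1\}^m$, have marginals that do not depend on $\sigma$, and write $1/2+\eta_\sigma$ for the regression function of $Q_\sigma$. Let $E_1,\dots,E_m$ be disjoint sets with $\mu_Q(E_j)\ge w/m$ and $\sigma_j\eta_\sigma\ge t$ on $E_j$. Suppose that the Kullback–Leibler divergence between the laws of the data is at most $1/2$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then the minimax risk over this family is at least $wt/2$.*

*Proof.* Let $x\in E_j$, and let $\sigma,\sigma'$ differ only in coordinate $j$. By Pinsker's inequality, the probabilities of misclassifying $x$ under $\sigma$ and $\sigma'$ sum to at least $1/2$. On average over $\sigma$, the point $x$ is thus misclassified with probability at least $1/4$, at a cost of at least $2t$. Now integrate over $x$. ∎

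We will use the fact that the divergence between Bernoulli distributions with means $a,b\in[1/4,3/4]$ is at most $6(a-b)^2$.

**Lemma 11.** *Let $\phi\le1/2$ and $t\le1/4$. Suppose that $\mu_P$ and $\mu_Q$ are concentrated on the union of disjoint sets $E_0,\dots,E_m$, with $\mu_Q(E_j)=w/m$, $\mu_P(E_j)\le v$ and $\eta_\sigma=\sigma_jt$ on $E_j$, for $j\in[m]$. Suppose that on $E_0$, the function $\eta_\sigma$ does not depend on $\sigma$ and is less than $-t$. Assume that $n_Qwt^2/m\le1/96$, and that one of the following holds:*

*(a) $n_Pv\phi^2t^2\le1/96$;*

*(b) $\phi t\le\Delta$;*

*(c) $E_1,\dots,E_m$ lie in distinct leaves of a member of $\mathbb T_L$.*

*Then there are source regression functions satisfying Assumption 1($1/2$) for which the minimax risk is at least $wt/2$.*

*Proof.* The target sample contributes at most $24n_Qwt^2/m\le1/4$ to the divergence in Lemma 10. Let $g(z):=1/2+\phi(z-1/2)$.

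In case (a), take $\eta_P=g\circ\eta_Q$. The source sample then contributes at most $1/4$.

In case (b), modify this function to equal $1/2$ on $E_1\cup\dots\cup E_m$. This changes it by at most $\Delta$, and makes $P_\sigma$ independent of $\sigma$.

In case (c), use the transfer function
$$
z\mapsto g(z)+(1-\sigma_j)\phi t\,\mathbf 1_{\{z\ge1/2-t\}}
$$
on the leaf containing $E_j$, and use $g$ on the other leaves. These functions take values in $[0,1]$ and satisfy (3) with $\rho=1/2$. We have $\eta_P=1/2+\phi t$ on $E_1\cup\dots\cup E_m$ and $\eta_P=g\circ\eta_Q$ on $E_0$, so again $P_\sigma$ does not depend on $\sigma$. ∎

### 6.2 The lower bounds in Theorems 1 and 3

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals one on $B_{1/4}(0)$ and vanishes outside $B_{1/3}(0)$. Let $t_b:=\Delta/\phi$ and $t_c:=(L/n_Q)^{1/(2+\alpha)}$.

*Proof of the lower bound in Theorem 1.* Let $t_a:=(\phi^2n_P)^{-1/(2+d/\beta+\alpha/\gamma_P)}$. For a small constant $c_1$, put
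$$
t:=c_1\min\bigl\{\max(t_a,t_b,t_c),\ n_Q^{-1/(2+d/\beta+\alpha/\gamma_Q)}\bigr\},\qquad r:=t^{1/\beta},\qquad w:=t^\alpha\le1/2.
$$
Let $m^*:=w^{1-1/\gamma_Q}r^{-d}$, which is at least one because $\alpha\beta\le d$. Set $M:=\lfloor(m^*\wedge L)^{1/d}\rfloor$ if $t_c$ attains the maximum above, and $M:=\lfloor(m^*)^{1/d}\rfloor$ otherwise. Let $m:=M^d$ and $R:=Mr$, and let $z_1,\dots,z_m$ be the centres of the cubes of side $r$ that tile $[0,R]^d$. Define $E_j:=B_{r/4}(z_j)$ and $E_0:=[-1,0]^d$.

*Marginals.* Let $\mu_Q$ spread mass $w$ uniformly over $E_1\cup\dots\cup E_m$, so that its density there is at least $w^{1/\gamma_Q}$. Let $\mu_P$ have density $w^{1/\gamma_P}$ on the same set. This uses mass at most $2^{-d}w^{1+1/\gamma_P-1/\gamma_Q}\le1/2$. Both measures spread their remaining mass uniformly over $E_0$.

On $E_0$, we have $\omega_P,\omega_Q\ge1/2$. Now let $x\in E_j$ for some $j\in[m]$, and let $s\le1$. If $s\le2R$, then the product set $E_1\cup\dots\cup E_m$ fills a fraction at least $16^{-d}$ of $B_s(x)$. If $s>2R$, then $B_s(x)\supseteq[-s/2,0]^d$. Thus $\omega_P(x)\ge w^{1/\gamma_P}/2$ and $\omega_Q(x)\ge w^{1/\gamma_Q}/2$. These points have total $\mu_Q$-measure $w$, so Assumption 2 holds.

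*Regression functions.* Let $\chi$ be a fixed, compactly supported function of Hölder smoothness $\beta$, with $\chi(y)=\max(-y,0)^\beta$ for $y\ge-1$. Define
$$
\eta_\sigma(x):=c_0\Bigl\{-2t-\sum_{l=1}^d\chi(x_l)+t\sum_{j=1}^m(2+\sigma_j)\,\psi\Bigl(\frac{x-z_j}r\Bigr)\Bigr\}.
$$
The bumps have disjoint supports and $t=r^\beta$. Hence, for small $c_0=c_0(d,\beta)$, Assumption 4 holds and $|\eta_\sigma|\le1/4$. On the support of $\mu_Q$ we have $|\eta_\sigma|\ge c_0t$, and for $\zeta>c_0t$,
$$
\mu_Q(|\eta_\sigma|<\zeta)\le t^\alpha+\min\{(\zeta/c_0)^{d/\beta},1\}\le2(\zeta/c_0)^\alpha.
$$
So Assumption 3 holds as well.

We apply Lemma 11 with $c_0t$ in place of $t$ and with $v=w^{1/\gamma_P}r^d$. By construction, $n_Qwt^2/m\le2^dc_1^2$. For small $c_1$, condition (a), (b) or (c) holds according as $t_a$, $t_b$ or $t_c$ attains the maximum. We conclude that $\mathfrak M(\mathcal P^\rho)\ge\mathfrak M(\mathcal P^{1/2})\ge c_0t^{1+\alpha}/2\ge c_\theta\mathcal R_1$. ∎

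*Proof of the lower bound in Theorem 3.* Let
$$
s:=\tfrac12\min\{\max(\epsilon_{\phi^2n_P},t_b,t_c),\ \epsilon_{n_Q}\},\qquad t:=s/17,\qquad w:=t^\alpha.
$$
Suppose that the functions $u_\sigma\in\mathcal G$ shatter $x_1,\dots,x_m$ at margin $t$. The functions $\tilde u_\sigma:=(u_\sigma-u_{-\sigma})/2$ belong to $\mathcal G$, and satisfy $\sigma_j\tilde u_\sigma(x_j)\ge t$. Consequently, $\max_\sigma\sum_ja_j\tilde u_\sigma(x_j)\ge t\sum_j|a_j|$ for every $a\in\mathbb R^m$. By the separating hyperplane theorem, the convex hull of the vectors $(\tilde u_\sigma(x_j))_{j\in[m]}$ contains $[-t,t]^m$.

Let $m^*:=\max\{V(t)-1,1\}$, or a sufficiently large integer if $V(t)=\infty$. By the previous paragraph, there are $m^*$ points, distinct from the free point $x_0$, on which $\mathcal G$ realises every pattern of values $\pm t$. (For a single point, we may use constant functions.) Keep $m:=m^*\wedge L$ of these points if $t_c$ attains the maximum in the definition of $s$, and $m:=m^*$ of them otherwise.

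Choose $\eta_\sigma\in\mathcal G$ with $\eta_\sigma(x_j)=\sigma_jt$ and $\eta_\sigma(x_0)=-1/2$. Let $\mu_P=\mu_Q$ put mass $w/m$ at each $x_j$ and mass $1-w$ at $x_0$. Assumption 3 holds because $C_{\rm M}\ge2^\alpha$.

Since $s<\epsilon_{n_Q}$ and $V$ is non-increasing, we have $n_Qs^{2+\alpha}\le3m^*$, and so $n_Qwt^2/m^*\le1/96$. If $\epsilon_{\phi^2n_P}$ attains the maximum, then the same argument gives condition (a) of Lemma 11. If $t_b$ does, then (b) holds. If $t_c$ does, then $n_Qwt^2/L\le1/96$, and (c) holds because any $m\le L$ points can be separated by a member of $\mathbb T_L$. Lemma 11, with $E_j=\{x_j\}$, gives $\mathfrak M(\mathcal P_{\mathcal G})\ge t^{1+\alpha}/2\ge c\,\mathcal R_3$. ∎

### 6.3 The lower bound in Theorem 2

Since $\mathcal P^{1/2}\subseteq\mathcal P^0$, Theorem 1 already gives the lower bound $c\min\{\Gamma,\Psi_{\beta,\infty}(n_Q)\}$. It remains to show that $\mathfrak M(\mathcal P^0)\ge ct^{1+\alpha}$, where
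$$
t:=c_1\min\bigl\{(\phi^2n_P)^{-1/(2+d)},\ n_Q^{-1/(2+d/\beta)}\bigr\}.
$$
We use a single staircase transfer function, whose jumps fall in gaps of the design. A perturbation of $\eta$ of width $t^{1/\beta}$ is then visible to the source only on a cube of radius $t$.

Let $r:=t^{1/\beta}$ and $w:=t^\alpha$. Since $\beta>1$, we can take $c_1$ small enough that $t\le r/4$ and $w\le1/2$. Put $M:=\lfloor(w/r^d)^{1/(d-1)}\rfloor$, $m:=M^{d-1}$ and $R:=Mr$. The condition $1\le\alpha\beta\le d$ ensures that $M\ge1$ and that
$$
2^{-d}w\le mr^d\le w,\qquad R^{d-1}\le w/r\le1. \tag{18}
$$
Let $z_1,\dots,z_m$ enumerate $\{0,r,\dots,(M-1)r\}^{d-1}\times\{0\}$.

*Marginals.* Let $h_i:=8^it$, and define $I$ by $h_I\in[1,8)$. Attach to each $z_j$ the boxes
$$
F_{j,0}:=B_t(z_j),\qquad F_{j,i}:=z_j+[-h_i,h_i]^{d-1}\times[h_i,2h_i]\quad\text{for }i\in[I].
$$
The union $\Omega$ of all these boxes satisfies $1\le\mathcal L_d(\Omega)\le17^d$. Let $\mu_P$ be uniform on $\Omega$. Let $\mu_Q$ be the mixture of $\mu_P$ and the uniform distribution on $\bigcup_jF_{j,0}$, with weights $1-w$ and $w$. Both densities are at least $17^{-d}/2$ on $\Omega$.

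Let $x\in F_{j,i}$ and $s\le1$. If $s<4h_i$, then $B_s(x)\cap F_{j,i}$ contains a cube of side $s/4$. Otherwise, let $i'$ be the largest index with $4h_{i'}\le s$. Then $B_s(x)$ contains $F_{j,i'}$, all of whose sides have length at least $s/32$. Thus $\Omega$ fills a fraction at least $64^{-d}$ of $B_s(x)$, and Assumption 2 holds with $\gamma_P=\gamma_Q=\infty$.

*Target regression functions.* Let $\tilde\chi$ be smooth and compactly supported, with $\tilde\chi(y)=y$ on $[-1,16]$. Define
$$
\eta_\sigma(x):=c_0\Bigl\{\tilde\chi(x_d)+2t\sum_{j=1}^m\sigma_j\,\psi\Bigl(\frac{x-z_j}r\Bigr)\Bigr\},
$$
where $c_0=c_0(d,\beta)$ is small enough that Assumption 4 holds and $|\eta_\sigma|\le1/4$. Then
$$
\sigma_j\eta_\sigma/c_0\in[t,3t]\ \text{ on }F_{j,0},\qquad\eta_\sigma/c_0\in(h_i/2,4h_i]\ \text{ on }F_{j,i}\text{ for }i\ge1. \tag{19}
$$

To check the margin assumption, note that $|\eta_\sigma(x)|\ge c_0\max(t,|x_d|/2)$ on $\Omega$. Hence, for $h\in(t,1]$, the set $\Omega\cap\{|\eta_\sigma|<c_0h\}$ is contained in $\bigcup_jB_{2h}(z_j)$, whose volume is at most $C\min\{mh^d,(R+h)^{d-1}h\}$. We bound this in three ranges.

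* If $h\le r$, then $mh^d\le w\le h^\alpha$ by (18).
* If $r\le h\le R$, then $R^{d-1}h\le h^\alpha$. Indeed, this holds at $h=r$ by (18) and at $h=R$ because $\alpha\le d$, and the ratio of the two sides is monotone in $h$.
* If $h\ge R$, then $(R+h)^{d-1}h\le2^dh^\alpha$.

Thus $\mu_Q(|\eta_\sigma|<c_0h)\le w+Ch^\alpha\le Ch^\alpha$. The cases $h\le t$ and $h>1$ are immediate, so Assumption 3 holds.

*Transfer function.* The intervals $(h_i/2,4h_i]$, for $i\ge1$, partition $(4t,\infty)$. For $u\in[-1/2,1/2]$, define
$$
g(1/2+u):=\begin{cases}1/2+\phi u&\text{if }u\le4c_0t,\\[2pt]\min\{1/2+4\phi c_0h_i,\ 1\}&\text{if }u/c_0\in(h_i/2,4h_i]\text{ for some }i\ge1.\end{cases}
$$
This function is non-decreasing and satisfies (1). With $\eta_P=g\circ\eta_Q$, every pair in our family therefore belongs to $\mathcal P^0$.

By (19), changing $\sigma_j$ alters $\eta_P$ on $\Omega$ only within $F_{j,0}$, and there by $4c_0\phi t$. It alters $\eta_Q$ by at most $4c_0t$, on a set of $\mu_Q$-measure at most $w/m+r^d\le Cr^d$. The divergence between neighbouring laws of the data is thus at most
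$$
C\bigl(n_P\phi^2t^{2+d}+n_Qt^{2+d/\beta}\bigr)\le1/2,
$$
provided that $c_1$ is small enough. Lemma 10, with $E_j=F_{j,0}$, gives $\mathfrak M(\mathcal P^0)\ge c_0t^{1+\alpha}/2$. ∎
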